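# A Direct Proof of the Convergence Theorem for the Unsymmetric AOR Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Bai and Huang's sufficient condition for the convergence of the unsymmetric accelerated overrelaxation method on a definite, possibly nonsymmetric, linear system. The proof follows one eigenvector through the two sweeps and eliminates one auxiliary vector, so the induced splitting and the two matrix identities of the original proof are not needed. The convergence condition for the symmetric method on symmetric positive definite systems follows as a corollary.

*Key words*: Linear system, UAOR method, SAOR method, Definite matrix, Convergence.

## 1. Introduction

Relaxation sweeps are among the basic tools for the iterative solution of a linear system

$$Ax=b,\qquad A\in R^{n\times n}\ \text{nonsingular},\quad x,b\in R^n. \tag{1.1}$$

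The accelerated overrelaxation (AOR) method of Hadjidimos [3] collects the Jacobi, Gauss-Seidel and SOR sweeps in a two-parameter family. A forward AOR sweep followed by a backward one gives the symmetric AOR (SAOR) method [4] when the two use the same parameters, and the unsymmetric AOR (UAOR) method in general.

The main theorem of Bai and Huang [1, Theorem 3.3] is a sufficient condition for the convergence of the UAOR method when $A$ is definite. Their other convergence statements are derived from it. They prove it by merging the two sweeps into a single splitting of $A$ and then factoring the remainder of that splitting. Such induced splittings are also the usual tool for general alternating iterations; see Benzi and Szyld [2] and Mishra [6, Theorem 4.4]. If $A$ is symmetric positive definite and the two sweeps are adjoint to each other, a short classical argument in the energy norm is available instead; see [5, Remark 3.8] and [8].

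That argument does not reach the general theorem, where $A$ need not define an inner product and the sweeps have independent parameters. The original proof is the only earlier one we know in this generality. In this paper we prove the full theorem without merging the sweeps: two one-line vector equations replace both preparatory theorems of [1]. The closing scalar estimate is Bai and Huang's. We then deduce the SAOR results, and point out where some consequences stated in [1] need correction.

## 2. Review of the Relaxation Methods

Let $A$ be partitioned into blocks, with square nonsingular diagonal blocks. Write $A=A_D-A_L-A_U$, where $A_D$ is block diagonal and $A_L$, $A_U$ are strictly block lower and upper triangular. For arbitrary real parameters $\gamma_1,\omega_1,\gamma_2,\omega_2$, put

$$M_1=A_D-\gamma_1A_L,\qquad M_2=A_D-\gamma_2A_U,\qquad N_i=M_i-\omega_iA\quad(i=1,2). \tag{2.1}$$

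The block triangular matrices $M_1$ and $M_2$ are nonsingular. The UAOR method is

$$M_1x^{p+1/2}=N_1x^p+\omega_1b,\qquad M_2x^{p+1}=N_2x^{p+1/2}+\omega_2b,\qquad p=0,1,2,\dots.$$

The solution of (1.1) is fixed by each sweep, so one full step multiplies the error by

$$\mathcal H=M_2^{-1}N_2M_1^{-1}N_1 .$$

Hence the method is *convergent*, meaning that it tends to the solution from every starting vector, exactly when $\rho(\mathcal H)<1$. Its special cases include:

(1) the SAOR method, with $\gamma_1=\gamma_2=\gamma$ and $\omega_1=\omega_2=\omega$;

(2) the SSOR, symmetric Gauss-Seidel (SGS) and symmetric Jacobi (SJ) methods, which are SAOR with $(\gamma,\omega)=(\omega,\omega)$, $(1,1)$ and $(0,1)$, respectively;

(3) the AOR method, with $\gamma_2=\omega_2=0$.

The convergence condition involves the matrix

$$G=\omega_1M_2+\omega_2N_1=(\omega_1+\omega_2)A_D-\omega_2\gamma_1A_L-\omega_1\gamma_2A_U-\omega_1\omega_2A \tag{2.2}$$

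and, when $G$ is nonsingular, the matrix

$$F=N_2G^{-1}N_1. \tag{2.3}$$

These are the definitions of $G_{UAOR}$ and $F_{UAOR}$ in [1].

We call a real matrix $C$ *positive definite* if $\operatorname{Re}(x^HCx)>0$ for all nonzero complex $x$, and *nonnegative definite* if $\operatorname{Re}(x^HCx)\ge0$ for all such $x$. In both cases it is enough to test real vectors, and symmetry is not assumed. We call $C$ *definite* if $x^HCx\ne0$ for all nonzero complex $x$. This includes the positive and the negative definite matrices, and implies nonsingularity.

## 3. Convergence of the UAOR Method

We begin with the main theorem. Its proof uses only the definitions above.

**Theorem 3.1** (Bai and Huang [1, Theorem 3.3]). *Let $A$ be definite and $G$ nonsingular. If*

$$\operatorname{Re}\frac{x^HFx}{x^HAx}>-\frac12\qquad\text{for all }x\in C^n\setminus\{0\}, \tag{3.1}$$

*then the UAOR method is convergent.*

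*Proof.* Let $\mathcal Hx=\mu x$ with $x\neq0$. Define $y$ and $v$ by

$$M_1y=N_1x,\qquad M_2v=Ay .$$

Then $\mu x=M_2^{-1}N_2y=y-\omega_2v$, and therefore

$$\begin{aligned}
\mu Ax&=Ay-\omega_2Av=(M_2-\omega_2A)v=N_2v,\\
(1-\mu)N_1x&=M_1y-N_1(y-\omega_2v)=\omega_1Ay+\omega_2N_1v=Gv .
\end{aligned} \tag{3.2}$$

Eliminating $v$ gives $\mu Ax=(1-\mu)Fx$. Multiplying by $x^H$ and writing $\zeta=x^HFx/x^HAx$, we get $\mu(1+\zeta)=\zeta$. By (3.1), $|1+\zeta|^2-|\zeta|^2=1+2\operatorname{Re}\zeta>0$. Hence $|\mu|<1$. $\square$

For comparison, the proof in [1] introduces $B=M_1G^{-1}M_2$ and has three stages. It expands $\mathcal H$ to show that $\mathcal H=I-B^{-1}A$ (Theorem 3.1 there). It then proves the identity

$$M_1G^{-1}M_2=A+N_2G^{-1}N_1$$

by a second expansion (Theorem 3.2 there). Finally it passes from the eigenvalues of $B^{-1}A$ to those of $\mathcal H$.

The proof above uses neither $B$ nor these identities. It also never divides by $\omega_1$ or $\omega_2$, as the second expansion does, so the AOR case needs no separate treatment. A relation of the form $\mu Ax=(1-\mu)Fx$ is familiar for a single splitting [7], and the correction vector $v$ is familiar from energy arguments. The simplification is that (3.2) yields the relation directly for two sweeps.

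The assumption on $G$ cannot be avoided, as the same vectors show.

**Theorem 3.2.** *If $A$ is nonsingular and $G$ is singular, then the UAOR method is not convergent.*

*Proof.* Take $v\ne0$ with $Gv=0$. Put $y=A^{-1}M_2v\neq0$ and $x=y-\omega_2v=M_2^{-1}N_2y$. Since $-\omega_2N_1v=\omega_1M_2v=\omega_1Ay$, we have $N_1x=N_1y+\omega_1Ay=M_1y$. Thus $x\ne0$ and $\mathcal Hx=x$. $\square$

Theorem 3.1 has the following two consequences.

**Corollary 3.1.** *Let $A$ be positive definite, $G$ nonsingular and $F$ nonnegative definite. If at least one of $A$ and $F$ is symmetric, then the UAOR method is convergent.*

*Proof.* For $x\neq0$, one of $a=x^HAx$ and $f=x^HFx$ is real. Hence $\operatorname{Re}(f/a)=(\operatorname{Re}f)(\operatorname{Re}a)/|a|^2\ge0$, and (3.1) holds. $\square$

**Corollary 3.2** ([1, Corollary 3.2(4)]). *Let $A$ be symmetric positive definite. The SAOR method is convergent whenever its matrix $G$ is positive definite.*

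*Proof.* Here $N_2=N_1^T$, so $F=N_1^TG^{-1}N_1$ is nonnegative definite. Apply Corollary 3.1. $\square$

Corollary 3.1 contains [1, Theorem 3.4] if symmetry is understood in either of the two definiteness assumptions of that theorem. If it is understood in neither, that statement is false. To see this, take the pointwise method with

$$A=I+3K,\qquad K=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad \gamma_1=\gamma_2=0,\quad\omega_1=\omega_2=\tfrac14 .$$

Then $M_i=I$, $N_i=\frac34(I-K)$ and $K^2=-I$, so

$$G=\frac{7I-3K}{16},\qquad F=\frac{27I-63K}{29},\qquad \mathcal H=-\frac98K .$$

All of $A$, $G$ and $F$ are positive definite, yet $\rho(\mathcal H)=9/8$.

## 4. Convergence of the SAOR Method

Throughout this section $A$ is symmetric positive definite. We express Corollary 3.2 in terms of $\gamma$ and $\omega$, using the same congruence as [1]. No novelty is claimed for the resulting range. To our knowledge, ranges of this form go back to Hadjidimos and Yeyios; see [4].

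The Jacobi matrix $\mathcal L_J=A_D^{-1}(A_L+A_U)$ is similar to the symmetric matrix $S=I-A_D^{-1/2}AA_D^{-1/2}$, so its eigenvalues are real and less than $1$. Its trace is zero. Its smallest and largest eigenvalues therefore satisfy

$$\underline\lambda\le0\le\overline\lambda<1. \tag{4.1}$$

**Theorem 4.1.** *Let $A$ be symmetric positive definite. The SAOR method is convergent if*

$$\omega>0\qquad\text{and}\qquad(\gamma-\omega)\lambda<2-\omega\quad\text{for both }\lambda=\underline\lambda\text{ and }\lambda=\overline\lambda. \tag{4.2}$$

*It is not convergent if $(\gamma-\omega)\lambda=2-\omega$ for some eigenvalue $\lambda$ of $\mathcal L_J$.*

*Proof.* By (2.2),

$$A_D^{-1/2}GA_D^{-1/2}=\omega\,[(2-\omega)I-(\gamma-\omega)S].$$

This matrix is positive definite in the first case and singular in the second. Apply Corollary 3.2 and Theorem 3.2, respectively. $\square$

This settles all seventeen conditions listed in [1, Theorem 4.1].

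(1) Fourteen of them require $\underline\lambda>0$, $\overline\lambda<0$ or $\overline\lambda=1$. By (4.1), they never occur.

(2) Conditions $(a_3)$ and $(a_7)$ each imply $\omega>0$, $\gamma\le\omega$ and $(\gamma-\omega)\underline\lambda<2-\omega$. Hence they imply (4.2).

(3) Condition $(b_1)$ implies $0<\omega\le\gamma$ and $(\gamma-\omega)\overline\lambda\le2-\omega$. If the last inequality is strict, (4.2) holds. If it is an equality, the method is not convergent, so this endpoint must be removed from $(b_1)$.

**Corollary 4.1.** *Let $A$ be symmetric positive definite, and put $\rho_J=\rho(\mathcal L_J)$. Convergence holds for*

(1) *the SJ method when $\underline\lambda>-1$;*

(2) *the SSOR method when $0<\omega<2$, and in particular the SGS method;*

(3) *the SAOR method when $\omega>0$ and $|\gamma-\omega|\rho_J<2-\omega$.*

*Proof.* Each hypothesis implies (4.2). $\square$

Part (3) contains cases (i), (ii) and (iv) of [1, Theorem 4.2]. Case (iii) there is not sufficient, because it admits $\gamma=\omega=2$, for which $G=0$.

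## 5. Applications to Two Model Problems

We close with the two discrete Poisson matrices considered in [1]. Let $T=\operatorname{tridiag}(1,0,1)$ have order $m\ge2$, and put $\theta=\pi/(m+1)$.

**Theorem 5.1.** *Consider either the pointwise methods for $A=2I-T$, with $r=\cos\theta$, or the block methods with $m\times m$ blocks for $A=I\otimes(4I-T)-T\otimes I$, with $r=\cos\theta/(2-\cos\theta)$. The SAOR method is convergent if*

$$0<\omega<2,\qquad |\gamma-\omega|<\frac{2-\omega}{r}.$$

*This range includes the SJ method, the SGS method, and the SSOR method with $0<\omega<2$.*

*Proof.* For $j=1,\dots,m$, the vector $(\sin kj\theta)_{k=1}^m$ is an eigenvector of $T$ with eigenvalue $2\cos j\theta$. The two Jacobi matrices are $T/2$ and $T\otimes(4I-T)^{-1}$. Their eigenvalues are $\cos j\theta$ and $\cos j\theta/(2-\cos l\theta)$, respectively, where $1\le j,l\le m$. In both cases $\rho_J=r\in(0,1)$, and Corollary 4.1(3) applies. $\square$

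## References

[1] Z.-Z. Bai, T.-Z. Huang, On the convergence of the relaxation methods for positive definite linear systems, *J. Comput. Math.*, **16** (1998), 527–538.

[2] M. Benzi, D.B. Szyld, Existence and uniqueness of splittings for stationary iterative methods with applications to alternating methods, *Numer. Math.*, **76** (1997), 309–321.

[3] A. Hadjidimos, Accelerated overrelaxation method, *Math. Comp.*, **32** (1978), 149–157.

[4] A. Hadjidimos, A. Yeyios, Symmetric accelerated overrelaxation (SAOR) method, *Math. Comput. Simulation*, **24** (1982), 72–76.

[5] M. Holst, S. Vandewalle, Schwarz methods: to symmetrize or not to symmetrize, arXiv:1001.1362.

[6] D. Mishra, Proper weak regular splitting and its application to convergence of alternating iterations, arXiv:1602.01972.

[7] R.S. Varga, Matrix Iterative Analysis, Prentice-Hall, Englewood Cliffs, NJ, 1962.

[8] D.M. Young, Iterative Solution of Large Linear Systems, Academic Press, New York, 1971.
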